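\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

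\begin{document}
\title[The anticipative Kyle equilibrium]{On the Gaussian Kyle equilibrium\\ with an insider who anticipates the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Kyle's continuous-time model of insider trading when the insider's information is correlated with the future noise trades, so that the market makers face an anticipative filtering problem. The market is Gaussian, has any number of assets, and the information drift of the noise has finite energy $\cI$. The insider may randomize and may use limits of absolutely continuous strategies. We prove that an equilibrium exists, that its pricing rule is unique among linear rules with square integrable coefficients, and that it solves a min-max problem. Two further results concern one asset and Brownian noise. If the insider knows only the value, and its covariance with the noise is a $C^2$ function of time with nonvanishing derivative, then every equilibrium strategy has infinite variation. If the value has variance $\sigma^2$ and the horizon is $T$, then the supremum of the equilibrium profit over markets of energy at most $\cI$ is $\sigma\sqrt T\,(\pi^{-1}\log(1+\cI)+O(1))$.
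\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Kyle's model \cite{Kyle,Back} is a filtering problem whose signal is chosen by a player. An insider knows the terminal value $v\in\RR^n$ of $n$ assets. Her cumulative order $\Theta$ is added to the order $N$ of noise traders. Market makers observe only the sum, and they quote the optimal filter of $v$:
\begin{equation}\label{model}
Z_t=\Theta_t+N_t,\qquad P_t=\EE[v\,|\,\cf^Z_t],\qquad 0\le t\le T.
\end{equation}
The insider takes the map $Z\mapsto P$ as given and maximizes $\EE\int_0^T(v-P_t)\cdot d\Theta_t$. An equilibrium is a pricing rule together with a strategy, each of which is the correct response to the other. When $v$ is Gaussian and $N$ is an independent Brownian motion, $P$ is a constant matrix times $Z$, the strategy is absolutely continuous, and for $n=1$ the profit is $\sigma\sqrt T$, where $\sigma^2$ is the variance of $v$.

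This solution has been extended to dynamic information \cite{BP}, random horizons \cite{CS}, and, through optimal transport and convex duality, general values and stochastic liquidity \cite{BCEL,ENV}. In these works $N$ is a martingale for the insider. Predictable noise has been studied in particular models: fractional noise in \cite{BHMO}, a privately known demand in \cite{SW}, and a stationary discrete-time market, mostly by numerical means, in \cite{VMTB}. For a single auction, dependence between the noise and the insider's information is well understood \cite{RV,ABO3,LOP}.

We are interested in the continuous-time case in which the insider's information $X_0$ is correlated with the whole path of $N$, through $\rho(t)=\EE[N_tX_0^\top]$. Aase, Bjuland and {\O}ksendal considered such a correlation in \cite{ABO1}, where they derived an integral equation for a deterministic trading intensity. They introduced the anticipative linear filter in \cite{ABO2} with insider trading in view. Lin, Liu and Tindel \cite{LLT} obtained the general anticipative filtering equations and named the same application. These filters describe the market makers' response to a given signal. They do not tell us whether an equilibrium exists when the insider can deviate freely, and we are not aware of an answer even for $X_0=v$ and $\rho(t)=\ep t$. We treat this question under the following assumption.

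\begin{hyp}\label{hyp}
Let $\cH$ be a separable centered Gaussian space, and let $(\cH_t)_{t\le T}$ be an increasing right-continuous family of closed subspaces with $\cH_T=\cH$. The insider's filtration is $\cg_t=\sigma(\cH_t)$. We assume:

(i) $v\in\cH_0$, and $\Sigma_v=\Cov(v)$ is invertible.

(ii) $N_t=B_t+\int_0^t\alpha_s\,ds$ with $B_t,\alpha_t\in\cH_t$, where $B$ is a standard $\cg$-Brownian motion and
\[
\cI:=\frac12\,\EE\int_0^T|\alpha_t|^2dt<\infty .
\]

(iii) $\cH_0$ contains an infinite-dimensional closed subspace $\cR$ orthogonal to $v$ and $\alpha$.
\end{hyp}

Item (iii) only says that the insider can randomize. The hypothesis covers the Gaussian correlation structure of \cite{LLT} whenever $X_0$ is nondegenerate given $N$, with no smoothness condition on $\rho$. In that case $\cI$ is the mutual information of $X_0$ and $N$ (Remark \ref{rem.ex}). It also allows infinite-dimensional anticipation and noise with memory. Our results are as follows.

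\smallskip\noindent\emph{(i)}
We consider linear pricing rules with square integrable coefficients, and we let the insider use limits of absolutely continuous strategies, her profit being extended by continuity. Then an equilibrium exists, its pricing rule is unique, and $P_T=v$. This rule is the unique minimizer of the insider's optimal profit. The minimum equals the maximum of an explicit functional over all filters of $v$, linear or not (Theorem \ref{thm.main}).

\smallskip\noindent\emph{(ii)}
The same rule is singled out without any limit strategies. It is the only rule in our class that is the exact filter for a maximizing sequence of absolutely continuous strategies with bounded profits (Theorem \ref{thm.ac}).

\smallskip\noindent\emph{(iii)}
Limit strategies are needed to attain the maximum. Take one asset, Brownian noise, $X_0=v$, and $\rho\in C^2$ with $\rho'$ nowhere zero. Then in every equilibrium $d\Theta=-2\,dN$ to leading order on a set of times of positive measure (Theorem \ref{thm.mirror}). Thus an arbitrarily weak correlation of this kind leaves no equilibrium with a linear rule and an absolutely continuous strategy.

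\smallskip\noindent\emph{(iv)}
For one asset and Brownian noise, the equilibrium profit is at most $\sigma\sqrt T(\pi^{-1}\log(1+\cI)+5)$. This is sharp up to the additive constant (Theorem \ref{thm.log}).

\smallskip
We make no claim when $\cI=\infty$, which includes an insider who knows $N_T$ exactly, nor about uniqueness among nonlinear pricing rules. The proofs rest on three ingredients.

\smallskip\noindent\emph{(a)}
Against any rule that leaves her a finite profit, the insider can approximately reproduce the price path of any filter. This gives a duality inequality with an explicit remainder, from which uniqueness follows. The principle that an equilibrium minimizes the insider's profit goes back to \cite{RV} for one auction. The closest continuous-time formulation we know is \cite{ENV}, for martingale noise.

\smallskip\noindent\emph{(b)}
Anticipation adds an indefinite quadratic term to the maximization over filters. For a finite-dimensional drift the dual problem is still convex, and it has a logarithmic barrier. Its minimizer gives the gain of a Kalman--Bucy filter for a signal augmented by the drift. The use of such an augmented signal is borrowed from \cite{ABO2,LLT}.

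\smallskip\noindent\emph{(c)}
The resulting price impacts cannot decrease quickly. This one-sided estimate gives compactness independently of the dimension of the drift.

\begin{notation}
A vector belongs to $\cH_t$ if its coordinates do. All filtrations are completed, and $\cf^Y$ is the one generated by $Y$. ``Adapted'' refers to $\cg$. An \emph{adapted Brownian motion} is an adapted process with the law of a standard Brownian motion; it need not be a $\cg$-martingale. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $|\cdot|_{\rm op}$ for the operator norm, $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\la\cdot,\cdot\ra$, $\|\cdot\|$ for the scalar product and norm of $L^2=L^2([0,T];\RR^n)$. Hilbert--Schmidt ($\HS$) operators on $L^2$ are identified with their kernels. The trace is $\tr$ for matrices and $\Tr$ for operators.
\end{notation}

\section{Gaussian enlargements of filtration}

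We first recall the enlargement formula of \cite{CJ} and \cite[Lemma 2.1]{LLT}, in a form which does not involve $\rho''$.

\begin{lemma}\label{lem.enl}
Let $N$ be a standard Brownian motion in $\RR^n$, jointly Gaussian with a centered vector $X$ of covariance $\Sigma$. Put $\rho(t)=\EE[N_tX^\top]$, so that $\EE[X|\cf^N_t]=\int_0^t\rho'^\top dN$ with $\rho'$ square integrable. Assume that $S_t=\Sigma-\int_0^t\rho'^\top\rho'\,ds$ is invertible for $t<T$, and set
\[
U_t=S_t^{-1}\Big(X-\int_0^t\rho'^\top dN\Big),\qquad B_t=N_t-\int_0^t\rho'(s)U_s\,ds .
\]
Then $B$ is a Brownian motion on $[0,T)$ for $\sigma(X)\vee\cf^N$, and
\begin{equation}\label{U}
U_t=\Sigma^{-1}X-\int_0^tS_s^{-1}\rho'(s)^\top dB_s .
\end{equation}
\end{lemma}

\begin{proof}
The vector $S_tU_t$ is independent of $\cf^N_t$ and has covariance $S_t$. By Gaussian regression, the conditional mean of $\int_t^uf\,dN$ given $\sigma(X)\vee\cf^N_t$ is $(\int_t^uf\rho'\,ds)U_t$. The choice $f=\rho'^\top$ shows that $U$ is a martingale, and then $f=\Id$ shows that $B$ is one. L\'evy's theorem applies, and \eqref{U} follows from the product rule.
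\end{proof}

\begin{remark}\label{rem.ex}
Take $X=X_0$ with $S_T$ invertible, and let $v$ consist of $n$ coordinates of $X_0$. Let $\cH_t$ be generated by $X_0$, $(N_s)_{s\le t}$ and an independent Gaussian space $\cR$. By \eqref{U} we may replace $N$ by $B$ here, so the family is right-continuous. Hypothesis \ref{hyp} holds with $\alpha=\rho'U$. Since $\Cov(U_t)=S_t^{-1}$, we have
\begin{equation}\label{info}
\cI=\frac12\int_0^T\tr(\rho'S^{-1}\rho'^\top)\,dt=\frac12\log\frac{\det\Sigma}{\det S_T}.
\end{equation}
\end{remark}

Hypothesis \ref{hyp} is in force from now on. The next lemma produces Brownian motions with prescribed covariances. It is a Gaussian form of interpolation in nest algebras (compare \cite{KMT}).

\begin{lemma}\label{lem.real}
(a) Let $w^j$ be standard Brownian motions with $w^j_t\in\cH_{(t+\delta_j)\wedge T}$, where $\delta_j\to0$. There are a subsequence and a standard Brownian motion $w$ with $w_t\in\cH_t$ such that
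\[
\EE\Big[\xi\int f\cdot dw^j\Big]\to\EE\Big[\xi\int f\cdot dw\Big]\quad\text{for all }f\in L^2,\ \xi\in\cH\ominus\cR .
\]

(b) Let $0=t_0<\dots<t_p=T$, and let $\eta\in\cH$ be a vector of dimension $d$, orthogonal to an infinite-dimensional closed subspace $\cR'$ of $\cR$. Let $k\in L^2([0,T];\RR^{d\times n})$ satisfy
\[
Q_{t_i}:=\int_0^{t_i}kk^\top ds\le C_i:=\Cov(\EE[\eta|\cg_{t_i}]),\qquad 1\le i\le p .
\]
Then there is a standard Brownian motion $w$ with $w_t\in\cH_{t_i}$ for $t\le t_i$ and $\EE[\eta w_t^\top]=\int_0^tk\,ds$.
\end{lemma}

\begin{proof}
(a) Let $A_jf$ be the projection of $\int f\cdot dw^j$ on $\cH\ominus\cR$. Along a subsequence the contractions $A_j$ converge in the weak operator topology to a contraction $A$. The projection preserves each $\cH_t$. So by right-continuity $Af\in\cH_t$ when $f$ is supported in $[0,t]$. Choose an isometry $\iota:L^2\to\cR$ and define $w$ by the isometry
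\begin{equation}\label{dil}
\int f\cdot dw=Af+\iota(\Id-A^*A)^{1/2}f .
\end{equation}

(b) Split $\cR'$ into orthogonal infinite-dimensional spaces $\cR_1,\dots,\cR_p$. Suppose $w$ has been built on $[0,t_{i-1}]$ and is orthogonal to $\cR_i,\dots,\cR_p$. The vector $e=\EE[\eta|\cg_{t_i}]-\int_0^{t_{i-1}}k\,dw$ is orthogonal to these spaces and to the part of $w$ already built. Moreover
\[
\Gamma:=\Cov(e)=\EE[\eta e^\top]=C_i-Q_{t_{i-1}}\ge\int_{t_{i-1}}^{t_i}kk^\top ds .
\]
For $f$ supported in $[t_{i-1},t_i]$, the vector $y=\int kf\,ds$ therefore satisfies $(x\cdot y)^2\le\|f\|^2\,x\cdot\Gamma x$ for all $x$. Thus $y$ is in the range of $\Gamma$, and $y\cdot\Gamma^+y\le\|f\|^2$, where $\Gamma^+$ is the pseudo-inverse. Hence $Af=e\cdot\Gamma^+y$ is a contraction with $\EE[\eta\,Af]=y$. Extend $w$ to $[t_{i-1},t_i]$ by \eqref{dil}, with $\iota$ taking values in $\cR_i$.
\end{proof}

\section{Pricing rules and the insider's profit}

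\subsection{Definition of the game}
We begin with the strategies available to the insider.

\begin{Def}
A \emph{strategy} is a continuous adapted process $\Theta$ in $\RR^n$, with $\Theta_0=0$, such that $\|\int f\cdot d\Theta\|_2\le C\|f\|$ for some $C$ and all deterministic step functions $f$. We write $\Theta^j\to\Theta$ if the constants are bounded and $\Theta^j_t\to\Theta_t$ in $L^2(\Omega)$ for each $t$. A strategy of the form $\int_0^\cdot\theta_s\,ds$ is \emph{classical} if $\int_0^t\|\theta_s\|_2\,ds<\infty$ for $t<T$, and \emph{regular} if $\EE\|\theta\|^2<\infty$.
\end{Def}

Strategies need not be Gaussian. Kyle's own strategy is classical but not regular. Every strategy is the limit of the regular strategies $\ep^{-1}\int_{(t-\ep)^+}^t\Theta_s\,ds$, which spread each order over a time $\ep$.

Let $\mathcal S$ be the vector space of strategies. It contains $N$ and every adapted Brownian motion. For $Y\in\mathcal S$ the integral $\int f\cdot dY$ extends to $f\in L^2$. For an $\HS$ kernel $G$ we put $(G\dot Y)_t=\int G(t,s)\,dY_s$. Then $\EE\|G\dot Y\|^2\le C^2\|G\|_{\HS}^2$. By dominated convergence, $Y\mapsto G\dot Y$ is continuous into $L^2(\Omega\times[0,T])$.

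\begin{Def}
A \emph{rule} is a pair of square integrable $n\times n$ matrix functions $\lambda_t$ and $\kappa(t,s)$, with $\kappa(t,s)=0$ for $s\ge t$. It associates with $Z=\Theta+N$ an innovation $\nu$ and a price $P$ by
\begin{equation}\label{rule}
dZ_t=d\nu_t+\Big(\int_0^t\kappa(t,s)\,d\nu_s\Big)dt,\qquad P_t=\int_0^t\lambda_s\,d\nu_s .
\end{equation}
The \emph{profit} of a regular strategy is $\Pi(\Theta)=\EE\la v-P,\theta\ra$. Its supremum over regular strategies is $\cV(\lambda,\kappa)$, and the rule is \emph{viable} if $\cV(\lambda,\kappa)<\infty$.
\end{Def}

By Hitsuda's representation \cite{Hit}, the filter \eqref{model} has the form \eqref{rule} for every regular strategy with values in $\cH$. Recall that $(\Id+\kappa)^{-1}=\Id+\tilde\kappa$ for an $\HS$ Volterra kernel $\tilde\kappa$, and that the norm of this inverse is bounded in terms of $\|\kappa\|_{\HS}$ by Gronwall's lemma. So $\nu=Z+\int_0^\cdot\tilde\kappa\dot Z\,dt$, and $\Theta\mapsto\nu$ is a bicontinuous bijection of $\mathcal S$. We set
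\[
(Lf)_t=\int_0^t\lambda_sf_s\,ds,\qquad \Lambda=L(\Id+\kappa)^{-1},\qquad K_0=L+L^*,
\]
so that $P=L\dot\nu=\Lambda\dot Z$. The first part of the next lemma is a no-manipulation argument in the spirit of \cite{HSt}.

\begin{lemma}\label{lem.viable}
Let $(\lambda,\kappa)$ be viable. Then:

(a) For some $c>0$ and almost every $t$, the matrix $\lambda_t$ is symmetric and $\lambda_t\ge c\,\Id$.

(b) $K_0$ is trace class, and $\Tr(K_0\Xi)=\int_0^T\tr(\lambda_t\Xi_t)\,dt$ for every bounded symmetric matrix function $\Xi$, acting by multiplication.

(c) Write $K_0=\sum_i\sigma_i\,e_i\otimes e_i$ with $(e_i)$ orthonormal, and $q(Y)=\sum_i\sigma_i\|\int e_i\cdot dY\|_2^2$. Then $\Pi$ has a unique continuous extension to $\mathcal S$, namely
\begin{equation}\label{profit}
\Pi(\Theta)=\EE[v\cdot(\nu_T-N_T)]-\frac12q(\nu)+\frac12\int_0^T\tr\lambda\,dt+\EE\la v-P,\kappa\dot\nu\ra+\EE\la P,\alpha\ra .
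\end{equation}
In particular $\Pi\le\cV(\lambda,\kappa)$ on $\mathcal S$.
\end{lemma}

\begin{proof}
(a) A deterministic rate $f$ earns $-\la\Lambda f,f\ra$. By scaling, $K:=\Lambda+\Lambda^*\ge0$. Let $t<T$ be an $L^2$-Lebesgue point of $\lambda$. Let $g$ be bounded and supported in $[0,1]$, and put $f_h(s)=h^{-1}g((s-t)/h)$. The function $\tilde\kappa f_h$ vanishes before $t$ and has norm $o(h^{-1/2})$ in $L^2[t,t+h]$. So $L\tilde\kappa f_h=o(1)$ uniformly on $[t,t+h]$, and
\begin{equation}\label{blip}
0\le\lim_{h\downarrow0}\la\Lambda f_h,f_h\ra=\int_0^1g(u)\cdot\lambda_t\Big(\int_0^ug\Big)du .
\end{equation}
Let $g$ be the velocity of a circle in a coordinate plane, run in either direction. This shows that $\lambda_t$ is symmetric.

Now let $g$ equal a unit vector $x$ on $[0,1]$. Put $\sigma_x=\|x\cdot v\|_2$, $\xi=x\cdot v/\sigma_x$ and $a_s=\EE[\xi\alpha_s]$, so that $\|a\|^2\le2\cI$. For $y\in\RR$, the rate $y\xi f_h$ earns
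\[
y\big(\sigma_x-\la a,\Lambda^*f_h\ra\big)-\tfrac12y^2\la Kf_h,f_h\ra .
\]
Hence $(\sigma_x-\la a,\Lambda^*f_h\ra)^2\le2\cV\la Kf_h,f_h\ra$. The function $\Lambda^*f_h$ equals $Kf_h$ before $t$ and vanishes after $t+h$. In between it is dominated by the fixed $L^2$ function $s\mapsto|\lambda_s|+\|\lambda\|\,\|\tilde\kappa(\cdot,s)\|$. Also $\|Kf_h\|^2\le|K|_{\rm op}\la Kf_h,f_h\ra$. Therefore $\sigma_x\le C\la Kf_h,f_h\ra^{1/2}+o(1)$, with $C$ independent of $t$ and $x$. By \eqref{blip}, $\Sigma_v\le2C^2\lambda_t$.

(b) Let $p_j$ be the projection on step functions of the $j$th dyadic partition. For a dyadic step function $\Xi$ and large $j$,
\[
\Tr(p_jK_0\Xi p_j)=\int_0^T\chi_j(s)\tr(\lambda_s\Xi_s)\,ds,
\]
where $\chi_j$ decreases linearly from $2$ to $0$ on each dyadic interval. The right side tends to $\int\tr(\lambda\Xi)$. The operator $K-K_0=L\tilde\kappa+(L\tilde\kappa)^*$ is trace class. Taking $\Xi=\Id$ we find that $\Tr(p_jKp_j)$ is bounded. Since $K\ge0$, both $K$ and $K_0$ are trace class. The formula follows for step functions $\Xi$, and in general by bounded almost everywhere approximation.

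(c) For a regular strategy, $\nu=B+\int u\,dt$ with $u=\theta+\alpha-\kappa\dot\nu$ adapted. Since $(L^*\dot B)_t=\lambda_t(B_T-B_t)$, we have $\EE\la L^*\dot B,u\ra=0$. Therefore
\[
\EE\la P,u\ra=\EE\la K_0\dot B,u\ra+\tfrac12\EE\la K_0u,u\ra=\tfrac12q(\nu)-\tfrac12q(B),
\]
and $q(B)=\int\tr\lambda$ by (b). Substituting $\theta=u-\alpha+\kappa\dot\nu$ in $\EE\la v-P,\theta\ra$ gives \eqref{profit}. Each term is continuous on $\mathcal S$, because $\sum|\sigma_i|<\infty$, and regular strategies are dense.
\end{proof}

\begin{Def}
A rule is \emph{rational} for $\Theta$ if $\nu$ is a standard Brownian motion and $P_t=\EE[v|\cf^Z_t]$ for all $t$. An \emph{equilibrium} is a viable rule together with a strategy for which it is rational and which satisfies $\Pi(\Theta)=\cV(\lambda,\kappa)$.
\end{Def}

\begin{remark}
For classical strategies these notions are the usual ones. Stopping at $t$ and then averaging over a time $\ep\to0$ shows that $\Pi(\Theta)=\lim_{t\uparrow T}\EE\int_0^t(v-P)\cdot\theta\,ds$. If the rule is viable and $P_t=\EE[v|\cf^Z_t]$, then $\nu=\int\lambda^{-1}dP$ is an $\cf^Z$-martingale with the bracket of $B$, so it is automatically Brownian. For other strategies, extension by continuity is familiar from optimal execution \cite{AKU}. It differs from the convention of \cite{Back}, which charges more for a martingale part. Theorem \ref{thm.ac} identifies the equilibrium rule using classical strategies only.
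\end{remark}

\subsection{A duality inequality}
We now compare rules with filters.

\begin{Def}
A \emph{filter} is a triple $F=(\cf,w,\ell)$, where $\cf$ is a subfiltration of $\cg$, $w$ is a standard $\cf$-Brownian motion in $\RR^n$, and $\ell$ is an $\cf$-progressive matrix process such that $\hat v_t:=\EE[v|\cf_t]=\int_0^t\ell\,dw$. We set
\[
\Phi(F)=\EE\int_0^T\big(\tr\ell_t+\hat v_t\cdot\alpha_t\big)dt-\EE[v\cdot N_T].
\]
\end{Def}

Note that $\cf^Z=\cf^\nu$ in \eqref{rule}. If a viable rule is rational for $\Theta$, then $(\cf^Z,\nu,\lambda)$ is a filter. Moreover $\EE[v\cdot\nu_T]=q(\nu)=\int\tr\lambda$ and $\EE\la v-P,\kappa\dot\nu\ra=0$, so \eqref{profit} becomes
\begin{equation}\label{rat}
\Pi(\Theta)=\Phi(\cf^Z,\nu,\lambda).
\end{equation}

\begin{lemma}\label{lem.dual}
For every viable rule and every filter,
\[
\cV(\lambda,\kappa)\ge\Phi(F)+\frac12\,\EE\int_0^T\big|\lambda_t^{-1/2}(\ell_t-\lambda_t)\big|^2dt .
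\]
\end{lemma}

\begin{proof}
Let $G=\{t:\EE|\ell_t|^2\le j\}$. The process $\nu=\int1_G\lambda^{-1}\ell\,dw$ belongs to $\mathcal S$, so it is the innovation of some strategy. The corresponding price is $P=\int1_G\ell\,dw$. By Lemma \ref{lem.viable}(b),
\[
q(\nu)=\EE\int_G\tr(\ell^\top\lambda^{-1}\ell)\,dt=\EE[v\cdot\nu_T].
\]
Next, $\EE[(v-P_t)\cdot(\kappa\dot\nu)_t]=\EE[(\hat v_t-P_t)\cdot(\kappa\dot\nu)_t]=0$, because these two It\^o integrals are carried by $G^c$ and $G$ respectively. Hence \eqref{profit} gives
\[
\cV(\lambda,\kappa)\ge\frac12\EE\int_G\tr(\ell^\top\lambda^{-1}\ell)\,dt+\frac12\int_0^T\tr\lambda\,dt+\EE\la P,\alpha\ra-\EE[v\cdot N_T].
\]
Let $j\to\infty$, and use $|\lambda^{-1/2}(\ell-\lambda)|^2=\tr(\ell^\top\lambda^{-1}\ell)-2\tr\ell+\tr\lambda$.
\end{proof}

\section{Anticipative equilibrium: General case}

We show in this section that equality is attained in Lemma \ref{lem.dual}.

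\subsection{Finite-dimensional approximation}
The first lemma closes the duality gap, up to a small error, for a drift with finitely many values.

\begin{lemma}\label{lem.approx}
There are numbers $\delta_j\to0$, processes $\alpha^j_t\in\cH_t$ with $\EE\|\alpha^j-\alpha\|^2\to0$, rules $(\lambda^j,\kappa^j)$, and standard Brownian motions $w^j$ with $w^j_t\in\cH_{(t+\delta_j)\wedge T}$, such that:

(a) $\EE[v(w^j_t)^\top]=\int_0^t\lambda^j\,ds$, and $(\kappa^jf)_t=\EE[\alpha^j_t\int_0^tf\cdot dw^j]$ for $f\in L^2$.

(b) With noise $N^j=B+\int\alpha^j\,dt$ and rule $(\lambda^j,\kappa^j)$, the profit of any regular strategy satisfies
\[
\Pi^j(\Theta)\le\int_0^T\tr\lambda^j\,dt+\la L^j,\kappa^j\ra_{\HS}-\EE[v\cdot N^j_T]+\delta_j .
\]

(c) $\lambda^j_t$ is symmetric and nonnegative. For $0<s<t\le T$ and $\omega^j(t,s)=\int_s^t\kappa^j(u,s)\,du$,
\begin{equation}\label{oneside}
\lambda^j_t\ge\lambda^j_s-\lambda^j_s\,\omega^j(t,s)-\omega^j(t,s)^\top\lambda^j_s .
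\end{equation}
\end{lemma}

\begin{proof}
Take a uniform grid $0=t_0<\dots<t_p=T$ of mesh $\delta_j$. On $(t_{i-1},t_i]$ let $\alpha^j$ be the average of $\alpha$ over the preceding interval (zero if $i=1$), plus $\delta_j$ times a standard Gaussian vector in $\cR$. These $p$ vectors are chosen independent. Then $\alpha^j\to\alpha$. Let the augmented signal $\eta$ list $v$ and the $p$ values of $\alpha^j$. Dropping the index $j$ from the new objects, we have
\[
v=b^\top\eta,\qquad \alpha^j_t=c_t^\top\eta
\]
for a matrix $b$ and a matrix step function $c$. All the matrices $C_i=\Cov(\EE[\eta|\cg_{t_i}])$ are invertible, and $C_p=\Cov(\eta)$. Set
\[
R_t=\int_t^Tc_s\,ds,\qquad J_t=bR_t^\top+R_tb^\top,\qquad \ep=\delta_j/\tr C_p .
\]

\step{Step 1: A convex problem.}
Consider the families $\mu=(\mu_1,\dots,\mu_p)$ of nonnegative symmetric matrices with $\mu_p\ge\ep\,\Id$. Let $\mathcal O$ be the nonempty relatively open subset on which $\sum_{l\ge i}\mu_l-J_t$ is positive definite for all $i$ and all $t\in[t_{i-1},t_i]$. Call this matrix $M_t$ when $t\in(t_{i-1},t_i]$, and define on $\mathcal O$
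\[
\Psi(\mu)=\frac12\sum_i\tr(\mu_iC_i)+\frac12\int_0^T\tr(b^\top M_t^{-1}b)\,dt .
\]
A minimizing sequence is bounded, so we may assume that it converges to some $\mu$. Suppose $\mu\notin\mathcal O$. Then $x\cdot(\sum_{l\ge i}\mu_l-J_s)x=0$ for some $i$, some $s\in[t_{i-1},t_i]$ and some unit vector $x$. Thus $2(b^\top x)\cdot(R_s^\top x)\ge\ep$, and so $b^\top x\ne0$. Along the sequence,
\[
\tr(b^\top M_t^{-1}b)\ge\frac{|b^\top x|^2}{x\cdot M_tx}.
\]
On $(t_{i-1},t_i]$ the limit of the denominator is at most $C|t-s|$, since $J$ is Lipschitz. Fatou's lemma gives $\Psi\to\infty$, a contradiction. So $\mu\in\mathcal O$ is a minimizer.

\step{Step 2: The rule.}
At this minimizer put
\[
k_t=M_t^{-1}b,\qquad \lambda_t=b^\top k_t=k_t^\top M_tk_t,\qquad \kappa(t,s)=c_t^\top k_s\,1_{s<t},\qquad Q_t=\int_0^tkk^\top ds .
\]
The gradient of $\Psi$ in $\mu_i$ is $\frac12(C_i-Q_{t_i})$. We may increase $\mu_i$, and we may move $\mu$ towards $(0,\dots,0,\ep\,\Id)$. Hence
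\[
Q_{t_i}\le C_i,\qquad \sum_i\tr\big(\mu_i(C_i-Q_{t_i})\big)\le\ep\tr C_p=\delta_j .
\]
The first inequality and Lemma \ref{lem.real}(b) provide $w^j$ and prove (a). Furthermore
\[
\sum_i\tr(\mu_iQ_{t_i})=\int_0^T\tr\big(k^\top(M+J)k\big)dt=\int_0^T\tr\lambda\,dt+2\la L,\kappa\ra_{\HS},
\]
so the second inequality yields
\begin{equation}\label{gap}
\Psi(\mu)\le\int_0^T\tr\lambda\,dt+\la L,\kappa\ra_{\HS}+\delta_j .
\end{equation}
For $s<t$ we have $M_t\le M_s+J_s-J_t$. Since $(k_t-k_s)^\top M_t(k_t-k_s)\ge0$,
\[
\lambda_t\ge2\lambda_s-k_s^\top M_tk_s\ge\lambda_s-k_s^\top(J_s-J_t)k_s .
\]
This is \eqref{oneside}, because $(R_s-R_t)^\top k_s=\omega(t,s)$.

\step{Step 3: Verification.}
Fix a regular strategy, and set $e_t=\eta-\int_0^tk\,d\nu$ and $\Gamma_t=\EE[e_te_t^\top]$. Then $b^\top e=v-P$, and $d\nu=dB+u\,dt$ with $u=\theta+c^\top e$ adapted. Write $\EE[\eta B_t^\top]=\int_0^t\gamma\,ds$. We have $b^\top\gamma=0$, since $v\in\cH_0$. Expanding $\Gamma$ and applying It\^o's formula to $\int k\,d\nu$, we get
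\[
\dot\Gamma=kk^\top-(\gamma+\EE[eu^\top])k^\top-k(\gamma+\EE[eu^\top])^\top .
\]
Between grid points $Mk=b$ and $\dot M=bc^\top+cb^\top$. Therefore
\[
\frac12\frac{d}{dt}\tr(M\Gamma)=\frac12\tr\lambda-\EE[(b^\top e)\cdot(u-c^\top e)]=\frac12\tr\lambda-\EE[(v-P)\cdot\theta].
\]
Now $M$ drops by $\mu_i$ at $t_i$ for $i<p$, while $M_T=\mu_p$ and $\Gamma_0=C_p$. Integrating,
\[
\Pi^j(\Theta)=\frac12\int_0^T\tr\lambda\,dt+\frac12\sum_i\tr\big(\mu_i(C_p-\Gamma_{t_i})\big)-\frac12\tr(J_0C_p).
\]
Here $\frac12\tr(J_0C_p)=\EE[v\cdot N^j_T]$. Since $\eta-e_{t_i}$ is $\cg_{t_i}$-measurable, $\Gamma_{t_i}\ge C_p-C_i$. So $\Pi^j(\Theta)\le\Psi(\mu)-\EE[v\cdot N^j_T]$, and (b) follows from \eqref{gap}.
\end{proof}

The term $\la L^j,\kappa^j\ra_{\HS}$ is bilinear, so weak convergence of both factors would not be enough.

\begin{lemma}\label{lem.comp}
Along a subsequence, $\lambda^j$ converges to a square integrable function $\lambda$ in $L^1[0,T]$ and in $L^2[0,\tau]$ for every $\tau<T$. Consequently $\|L^j-L\|_{\HS}\to0$.
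\end{lemma}

\begin{proof}
By Lemma \ref{lem.approx}(a) and Bessel's inequality,
\begin{equation}\label{bessel}
\int_0^T|\lambda^j|^2dt\le\tr\Sigma_v,\qquad \int_0^t|\kappa^j(t,s)|^2ds\le\EE|\alpha^j_t|^2 .
\end{equation}
We drop the index $j$; constants will not depend on it. Put $m(s)=\|\kappa(\cdot,s)\|$. Then $\int m^2\le C$ and $|\omega(t,s)|\le\sqrt{t-s}\,m(s)$. By \eqref{oneside},
\begin{equation}\label{os2}
\lambda_t-\lambda_s\ge-2|\lambda_s|_{\rm op}\,|\omega(t,s)|\,\Id .
\end{equation}
A symmetric matrix $A\ge-a\,\Id$, with $a\ge0$, satisfies $|A|\le\tr A+2na$. Thus
\[
\int_0^{T-h}|\lambda_{s+h}-\lambda_s|\,ds\le\int_{T-h}^T\tr\lambda\,ds+4n\sqrt h\int_0^T|\lambda|\,m\,ds\le C\sqrt h .
\]
The Kolmogorov--Riesz theorem gives compactness in $L^1$. To obtain convergence in $L^2[0,\tau]$, we prove a bound in $L^3[0,\tau]$.

Since $\alpha^j$ converges in $L^2$, there is $\delta>0$ such that $\EE\int|\alpha^j|^2dt\le1/400$ over every interval of length at most $\delta$, for all $j$. Fix $0<s<t\le(s+\delta)\wedge T$, and put $h_i=2^{-i}(t-s)$ and $s_0=t$. By \eqref{bessel}, the integral of $|\kappa|^2$ over $[s,t]^2$ is at most $1/400$. For $i\ge1$ we can therefore choose $s_i\in(s+h_{i+1},s+h_i]$ with
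\[
\int_{s_i}^t|\kappa(u,s_i)|^2du\le\frac1{400\,h_{i+1}} .
\]
As $0<s_{i-1}-s_i\le4h_{i+1}$, we get $|\omega(s_{i-1},s_i)|\le1/10$. By \eqref{os2}, $|\lambda_{s_i}|_{\rm op}\le\frac54|\lambda_{s_{i-1}}|_{\rm op}$.

Let $i\ge0$ be the first index with $h_i\,m(s)^2\le1/100$. Then $|\omega(s_i,s)|\le1/10$ as well, and $2^i\le1+200\,T\,m(s)^2$. Since $(5/4)^3\le2$,
\[
|\lambda_s|_{\rm op}^3\le2^{i+1}|\lambda_t|_{\rm op}^3\le2\big(1+200\,T\,m(s)^2\big)|\lambda_t|_{\rm op}^3 .
\]
For $s\le\tau$, the first bound in \eqref{bessel} lets us choose $t$ with $|\lambda_t|\le C_\tau$. Integration in $s$ gives the $L^3$ bound. Finally, $\|L^j-L\|^2_{\HS}=\int_0^T(T-s)|\lambda^j_s-\lambda_s|^2ds$ tends to zero, by the local convergence and \eqref{bessel}.
\end{proof}

\subsection{Existence and uniqueness}
We can now prove the main result.

\begin{theorem}\label{thm.main}
Assume Hypothesis \ref{hyp}. Then:

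(a) There is an equilibrium $(\lambda^*,\kappa^*,\Theta^*)$ with $\Theta^*_t\in\cH_t$.

(b) In every equilibrium $P_T=v$, and $(\kappa\dot\nu)_t=\EE[\alpha_t|\cf^Z_t]$ for almost every $t$.

(c) All equilibria have the rule $(\lambda^*,\kappa^*)$, up to null sets. It is the unique minimizer of $\cV$, and the equilibrium profit is
\begin{equation}\label{minmax}
\cV^*=\min_{(\lambda,\kappa)}\cV(\lambda,\kappa)=\max_F\Phi(F).
\end{equation}

(d) Every regular strategy, Gaussian or not, earns at most $\cV^*$ when it is priced by its own exact filter $\EE[v|\cf^Z_t]$.
\end{theorem}

\begin{proof}
(a) Take a subsequence along which Lemma \ref{lem.comp} and Lemma \ref{lem.real}(a) apply, with limits $\lambda$ and $w$. Then $\EE[vw_t^\top]=\int_0^t\lambda\,ds$. Since $(v,w)$ is Gaussian, $F^*=(\cf^w,w,\lambda)$ is a filter. Define a Volterra kernel by
\begin{equation}\label{kappa}
(\kappa f)_t=\EE\Big[\alpha_t\int_0^tf\cdot dw\Big],\quad\text{that is,}\quad(\kappa\dot w)_t=\EE[\alpha_t|\cf^w_t].
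\end{equation}
Then $\|\kappa\|^2_{\HS}\le2\cI$, and $\kappa^jf\to\kappa f$ in $L^2$ by dominated convergence. The $\kappa^j$ are bounded in $\HS$, so they converge weakly in $\HS$. The inverses $(\Id+\kappa^j)^{-1}$ are uniformly bounded, so they converge strongly. It follows that $\Lambda^j\to\Lambda$ strongly as operators, and weakly in $\HS$.

Fix a regular strategy. The map $G\mapsto\EE\la G\dot B,\theta\ra$ is a bounded linear functional on $\HS$. Hence
\[
\Pi^j(\Theta)=\EE\la v-\Lambda^j(\theta+\alpha^j)-\Lambda^j\dot B,\theta\ra\longrightarrow\Pi(\Theta).
\]
Passing to the limit in Lemma \ref{lem.approx}(b) gives
\begin{equation}\label{value}
\cV(\lambda,\kappa)\le\int_0^T\tr\lambda\,dt+\la L,\kappa\ra_{\HS}-\EE[v\cdot N_T]=\Phi(F^*).
\end{equation}
So the rule $(\lambda^*,\kappa^*):=(\lambda,\kappa)$ is viable. The strategy $\Theta^*=w+\int\kappa\dot w\,dt-N$ has innovation $w$, and the rule is rational for it. By \eqref{rat} it earns $\Phi(F^*)$, so it is optimal.

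(b) Consider any equilibrium. Replace $\nu$ in \eqref{profit} by $\nu+y\int u\,dt$, with $u$ adapted and square integrable, and differentiate at $y=0$:
\[
\EE\la v-K_0\dot\nu,u\ra+\EE\la v-P,\kappa u\ra+\EE\la Lu,\alpha-\kappa\dot\nu\ra=0 .
\]
Since $(K_0\dot\nu)_t=P_t+\lambda_t(\nu_T-\nu_t)$, we obtain for almost every $t$
\begin{equation}\label{foc}
v-P_t=\EE\Big[\lambda_t(\nu_T-\nu_t)-\int_t^T\kappa(s,t)^\top(v-P_s)\,ds-\lambda_t\int_t^T(\alpha-\kappa\dot\nu)\,ds\,\Big|\,\cg_t\Big].
\end{equation}
Thus
\[
\|v-P_T\|_2\le\|v-P_t\|_2\le C\sqrt{T-t}\,\big(|\lambda_t|+\|\kappa(\cdot,t)\|\big).
\]
The last factor is square integrable and $(T-t)^{-1/2}$ is not, so $P_T=v$.

Next put $A_t=\int_0^t(\EE[\alpha_s|\cf^Z_s]-(\kappa\dot\nu)_s)\,ds$ and condition \eqref{foc} on $\cf^Z_t$. By rationality only the last term survives, and $\lambda_t\,\EE[A_T-A_t|\cf^Z_t]=0$. So $A$ is an absolutely continuous martingale, and it vanishes.

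(c) Let $\cV^*=\cV(\lambda^*,\kappa^*)=\Phi(F^*)$. Lemma \ref{lem.dual} gives \eqref{minmax}. By \eqref{rat}, every equilibrium rule has $\cV\le\max\Phi$, so it minimizes $\cV$. Let $(\lambda,\kappa)$ be any minimizer. Lemma \ref{lem.dual} with $F=F^*$ gives $\lambda=\lambda^*$. Under this rule, consider the strategy whose innovation is $w$. The rule is rational for it and it earns $\Phi(F^*)$, so this is an equilibrium. By (b) and \eqref{kappa}, $\kappa\dot w=\kappa^*\dot w$. Hence $\kappa=\kappa^*$.

(d) Let $u_t=\theta_t+\alpha_t-\EE[\theta_t+\alpha_t|\cf^Z_t]$. By the theorem of Fujisaki, Kallianpur and Kunita \cite{FKK}, $\bar w=B+\int u\,dt$ is an $\cf^Z$-Brownian motion, and every centered square integrable $\cf^Z$-martingale is a stochastic integral with respect to it. So $\hat v_t=\EE[v|\cf^Z_t]$ defines a filter $F$. Since $\EE\la\hat v,u\ra=0$,
\[
\EE\la v-\hat v,\theta\ra=\EE\la v-\hat v,u-\alpha\ra=\EE[v\cdot(\bar w_T-N_T)]+\EE\la\hat v,\alpha\ra=\Phi(F)\le\cV^*.\qedhere
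\]
\end{proof}

\begin{remark}\label{rem.stab}
The price impact is stable under weak anticipation. Let $\lambda^0=(\Sigma_v/T)^{1/2}$ be Kyle's value. Compare $F^*$ with the filter given by a $\cg_0$-measurable Brownian motion ending at $(\lambda^0)^{-1}v$. Since $\int_0^T(\lambda^*)^2dt=\Sigma_v$, relation \eqref{minmax} gives
\[
\frac12\int_0^T\big|(\lambda^0)^{-1/2}(\lambda^*_t-\lambda^0)\big|^2dt=\int_0^T\tr(\lambda^0-\lambda^*_t)\,dt\le2\sqrt{2\,\cI\,T\tr\Sigma_v}.
\]
\end{remark}

\subsection{Approximation by classical strategies}
From now on $(\lambda,\kappa)$ is the equilibrium rule. Put $x_t=\int_t^T\lambda_s^2\,ds$, which is invertible for $t<T$. In any equilibrium $v=\int_0^T\lambda\,d\nu$, so Lemma \ref{lem.enl} applies to the pair $(\nu,v)$. It provides an adapted Brownian motion $\beta$, independent of $v$, such that
\begin{equation}\label{bridge}
v-P_t=x_t\Big(\Sigma_v^{-1}v-\int_0^tx_s^{-1}\lambda_s\,d\beta_s\Big),\qquad \nu_t=\beta_t+\int_0^t\lambda_sx_s^{-1}(v-P_s)\,ds .
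\end{equation}
Conversely, let $\beta'$ be any adapted Brownian motion independent of $v$. Then \eqref{bridge} defines an adapted $\nu'$ such that $(v,\nu')$ has the law of $(v,\nu)$. The rule is therefore rational for the strategy with innovation $\nu'$. We denote this strategy by $\Theta[\beta']$.

Approximate equilibria of Kyle's model are studied in \cite{QZ}. In the following statement only the insider's optimality is approximate, and prices are exact.

\begin{theorem}\label{thm.ac}
Under Hypothesis \ref{hyp}, the equilibrium rule is the only viable rule which is rational for each member of a sequence of classical strategies whose profits tend to its value $\cV$.
\end{theorem}

\begin{proof}
By \eqref{rat} and \eqref{minmax}, such a rule minimizes $\cV$. This proves uniqueness.

For existence, let $\beta$ correspond to $\Theta^*$, so that $\beta_t\in\cH_t$. It is enough to approximate $\beta$ by adapted Brownian motions $\beta'$, independent of $v$, such that $\beta'-B$ is classical. Indeed $\Theta[\beta']$ is then classical and tends to $\Theta^*$ by \eqref{bridge}, and $\Pi$ is continuous.

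Fix $h=2^{-p}T$, and put $\zeta_i=\beta_{(i-1)h}-\beta_{(i-2)h}$ for $2\le i\le2^p$. For $r\ge p$, let $\mathcal L_r$ be the space of integrals $\int f\cdot dB$ where $f$ has mean zero on each dyadic interval of level $r$. These spaces are orthogonal to $v$ and decrease to $\{0\}$. The projection on $\mathcal L_r$ preserves each $\cH_{ih}$, because $B$ is a $\cg$-Brownian motion.

Subtract from the $\zeta_i$ their projections on $\mathcal L_r$, and apply the Gram--Schmidt procedure in order of increasing $i$, normalizing variances to $h$. For large $r$ we obtain independent $\mathcal N(0,h\,\Id)$ vectors $\zeta'_i\in\cH_{(i-1)h}$, orthogonal to $v$ and $\mathcal L_r$, with $\sum_i\|\zeta'_i-\zeta_i\|_2\le\sqrt h$.

On each dyadic interval of level $r$, with left endpoint $s$, define $B'$ by the transformation of Jeulin and Yor \cite{JY}:
\[
B'_t-B'_s=B_t-B_s-\int_s^t\frac{B_u-B_s}{u-s}\,du=\int_s^t\Big(1+\log\frac{u-s}{t-s}\Big)dB_u .
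\]
Then $B'$ is an adapted Brownian motion. The last integrand has mean zero, so $B'$ takes its values in $\mathcal L_r$. Thus $B'$, $(\zeta'_i)$ and $v$ are independent. Let $\beta'=B'$ on $[0,h]$. On $[(i-1)h,ih]$, $i\ge2$, let $\beta'$ solve the Brownian bridge equation
\[
d\beta'_t=dB'_t+\frac{\beta'_{(i-1)h}+\zeta'_i-\beta'_t}{ih-t}\,dt .
\]
This is an adapted Brownian motion independent of $v$. The two drifts we have added have $L^2(\Omega)$ norms $\sqrt{n/(t-s)}$ and $\sqrt{n/(ih-t)}$, so $\beta'-B$ is classical. The increments of $\beta'$ on the grid after time $h$ are the $\zeta'_i$, whence $\sup_t\|\beta'_t-\beta_t\|_2\le C\sqrt h$. Let $h\to0$.
\end{proof}

\section{Anticipative equilibrium: Scalar case}

We turn to the simplest anticipative market, in which the insider's initial information is the value itself. In contrast with Remark \ref{rem.stab}, her strategy changes its nature however weak the correlation is.

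\begin{theorem}\label{thm.mirror}
In the setting of Remark \ref{rem.ex}, let $n=1$ and $X_0=v$. Assume that $\rho\in C^2[0,T]$, that $\rho'$ never vanishes, and that $\int_0^T\rho'^2\,dt<\Sigma$. Then for every equilibrium there is a deterministic set $\cC\subset[0,T]$ of positive Lebesgue measure such that, for almost every $t\in\cC$,
\begin{equation}\label{mirror}
\big\|\Theta_{t+h}-\Theta_t+2(N_{t+h}-N_t)\big\|_2=o(\sqrt h)\quad\text{as }h\downarrow0 .
\end{equation}
In particular $\Theta$ almost surely has infinite variation on $[0,\tau]$ for some $\tau<T$, and no equilibrium strategy is classical.
\end{theorem}

\begin{proof}
Put $g=|\rho'|/S$, a positive $C^1$ function, and $D_t=\int_0^tg\,dB$. By \eqref{U},
\[
\alpha_t=\rho'(t)\,v/\Sigma-|\rho'(t)|\,D_t .
\]

\step{Step 1: A deterministic problem.}
Take an equilibrium, let $\beta$ be given by \eqref{bridge}, and define $a\in L^2$ by $\EE[D_T\beta_t]=\int_0^ta\,ds$. Since $D$ is a $\cg$-martingale and $\beta$ is adapted,
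\begin{equation}\label{Delta}
\Delta_t:=\int_0^t(g^2-a^2)\,ds=\Big\|D_t-\int_0^ta\,d\beta\Big\|_2^2\ge0 .
\end{equation}
By \eqref{bridge}, $\EE[P_tD_t]=x_t\int_0^t\lambda_sa_sx_s^{-1}ds$. So \eqref{rat} reads
\[
\Pi(\Theta[\beta])=\text{const}-\int_0^Ta_sr_s\,ds,\qquad r_s=\frac{\lambda_s}{x_s}\int_s^T|\rho'(t)|\,x_t\,dt>0 .
\]
The same formula, with the same constant, holds for any adapted Brownian motion independent of $v$.

Every function $a'$ with $\int_0^ta'^2\le\int_0^tg^2$ for all $t$ comes from such a Brownian motion. To see this, apply Lemma \ref{lem.real}(b) with $\eta=(v,D_T)$ and $k=(0,a')$ on finer and finer grids, and then Lemma \ref{lem.real}(a). Hence $a$ maximizes $-\int ar$ under the constraint $\Delta\ge0$.

It follows that $a\le0$. Also $\Delta_T=0$, since otherwise we could increase $|a|$ near $T$. Let $\cC=\{\Delta=0\}$, a closed set containing $0$ and $T$, and let $(s,t)$ be a component of its complement. On each compact subinterval, $a$ is a local maximizer of a linear functional among functions with the same $L^2$ norm. So $a=-cr$ on $(s,t)$ for a constant $c\ge0$. With $\psi=r/g$, this gives
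\begin{equation}\label{dDelta}
\Delta'=g^2(1-c^2\psi^2)\quad\text{on }(s,t).
\end{equation}

\step{Step 2: Regularity of $\psi$.}
For $n=1$, inequality \eqref{oneside} reads $\lambda^j_t\ge\lambda^j_s(1-2\omega^j(t,s))$. It passes to the limit for almost every $(s,t)$, because $\lambda^j$ converges strongly in $L^2[0,\tau]$ and $\omega^j$ converges weakly in $L^2$. Since $\alpha=\rho'U$ and $U$ is a $\cg$-martingale, \eqref{kappa} gives $\kappa(t,s)=\rho'(t)k_s$ for $s<t$, with $k_s=\frac d{ds}\EE[U_Tw_s]\in L^2$. Thus
\[
\lambda_t-\lambda_s\ge-(t-s)\varphi(s),\qquad \varphi=2\max|\rho'|\,\lambda|k|\in L^1[0,T].
\]
So $\lambda'\ge-\varphi$ in the sense of distributions, and we may assume that $\lambda+\int_0^\cdot\varphi$ is nondecreasing. In particular $0<\lambda_{0+}<\infty$, and
\[
(T-s)\lambda_s\le\int_s^T\lambda\,dt+(T-s)\int_0^T\varphi\,dt\longrightarrow0\quad\text{as }s\uparrow T .
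\]
The ratio $\psi/\lambda$ is positive, locally absolutely continuous on $[0,T)$, and at most $C(T-s)$. Hence $\psi$ has locally bounded variation on $[0,T)$, the negative part of $d\psi$ is absolutely continuous, $\psi(0+)>0$, and $\psi(T-)=0$.

\step{Step 3: The set $\cC$ has positive measure.}
On a component $(s,t)$, the function $\Delta$ is positive and vanishes at both ends. By \eqref{dDelta},
\begin{equation}\label{ends}
c\,\psi(s+)\le1\le c\,\psi(t-).
\end{equation}
Since $\psi(T-)=0$, no component ends at $T$, so $\cC$ accumulates at $T$. By \eqref{ends} again, $d\psi$ gives nonnegative total mass to each component. If $\cC$ were a null set, $d\psi$ would be nonnegative on $\cC$ as well. Then $\psi(t-)\ge\psi(0+)>0$ for all $t\in\cC\cap(0,T)$, which contradicts $\psi(T-)=0$.

\step{Step 4: Conclusion.}
Almost every $t\in\cC$ is a Lebesgue point of $a$ at which $\Delta'=0$, that is, $a_t=-g_t$. Fix such a $t<T$. By \eqref{Delta}, $D_t=\int_0^ta\,d\beta$, which is orthogonal to $\beta_{t+h}-\beta_t$. Therefore
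\[
\EE[(D_{t+h}-D_t)(\beta_{t+h}-\beta_t)]=\int_t^{t+h}a\,ds=-g_th+o(h).
\]
Since $g$ is continuous, the increments of $B$ and $\beta$ over $[t,t+h]$ have covariance $-h+o(h)$. So the increment of $\beta+B$ is $o(\sqrt h)$ in $L^2(\Omega)$. The process $\Theta+2N-(\beta+B)=(Z-\beta)+(N-B)$ has a derivative in $L^2(\Omega\times[0,\tau])$ for each $\tau<T$. This proves \eqref{mirror}.

At such a time, $h^{-1/2}(\Theta_{t+h}-\Theta_t)$ converges in law to $\mathcal N(0,4)$, so $\Theta$ is almost surely not differentiable at $t$. By Fubini's theorem, almost every path fails to be differentiable at almost every point of $\cC$. It cannot have finite variation on an interval which meets $\cC$ in positive measure.
\end{proof}

\section{Application to the value of anticipation}

For an insider who takes prices as given, the additional logarithmic utility equals the energy of the information drift \cite{AIS}. We use \eqref{minmax} to find how much this energy can be worth in Kyle's market, where prices react.

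\begin{theorem}\label{thm.log}
Assume Hypothesis \ref{hyp} with $n=1$ and $\Sigma_v=\sigma^2$, and suppose that $N$ has the law of a standard Brownian motion. Then
\[
\cV^*\le\sigma\sqrt T\Big(\frac1\pi\log(1+\cI)+5\Big).
\]
Conversely, for every $y\ge0$ there is a market as in Remark \ref{rem.ex}, with $\rho$ smooth and $\cI\le y$, in which $\cV^*\ge\pi^{-1}\sigma\sqrt T\log(1+y)$.
\end{theorem}

\begin{proof}
By scaling we may take $\sigma=T=1$.

\step{Step 1: Upper bound.}
We have $\|\lambda\|=1$, so \eqref{value} gives $\cV^*\le2+\la L,\kappa\ra_{\HS}$. Let $w$ be the innovation of $\Theta^*$, and define a contraction $O$ on $L^2$ by $\la Of,g\ra=\EE[\int f\,dw\int g\,dN]$. If $f$ is supported in $[0,t]$ and $g$ in $[t,1]$, then $\la Of,g\ra=\la\kappa f,g\ra$ by \eqref{kappa}.

Let $G$ be a trace class operator with a Volterra kernel, and let $G_\delta$ be $G$ followed by a time delay $\delta$. On a partition of mesh less than $\delta$, all nonzero blocks of $G_\delta$ lie strictly below the diagonal. Hence $\la G_\delta,\kappa\ra_{\HS}=\Tr(G_\delta^*O)$. Letting $\delta\to0$, we obtain
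\begin{equation}\label{nuc}
|\la G,\kappa\ra_{\HS}|\le\|G\|_{\Tr},
\end{equation}
where the right side is the trace norm.

Put $p=1+\cI$. Write $L=G_1+G_2+G_3$, where $G_i(t,s)=\phi_i(t-s)\lambda_s$, the $\phi_i$ vanish on the negative axis, and for $u>0$
\[
\phi_1(u)=1-e^{-u},\qquad\phi_2(u)=e^{-u}-e^{-pu},\qquad\phi_3(u)=e^{-pu}.
\]
The operator $G_1$ is the product of the kernel $e^{-(t-s)}1_{s<t}$ with $L$. Both have $\HS$ norm at most $1$, so $\|G_1\|_{\Tr}\le1$.

The Fourier transform of $\phi_2$ satisfies
\[
|\hat\phi_2(z)|=\frac{p-1}{|1+iz|\,|p+iz|}\le\min\Big(1,\frac1{|z|},\frac p{z^2}\Big).
\]
On $L^2(\RR)$, the operator $G_2$ is the Fourier multiplier $\hat\phi_2$ placed between the multiplications by $1_{[0,1]}$ and by $\lambda$. Split the multiplier into two factors of modulus $|\hat\phi_2|^{1/2}$. This writes $G_2$ as a product of two operators, each of squared $\HS$ norm $\frac1{2\pi}\int|\hat\phi_2|$. Thus $\|G_2\|_{\Tr}\le(2+\log p)/\pi$.

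Finally, $\|G_3\|_{\HS}\|\kappa\|_{\HS}\le(2p)^{-1/2}(2\cI)^{1/2}\le1$. Applying \eqref{nuc} to $G_1$ and $G_2$, we get $\cV^*\le4+(2+\log p)/\pi$.

\step{Step 2: Lower bound.}
Let $m=\max(1,\lfloor2y\rfloor)$, so that $m\ge y$. Put $f_i(t)=\sqrt2\sin(i\pi t)$. Let $v,\ep_1,\ep_2,\dots$ be independent standard Gaussian variables, independent of $N$. Set
\[
r_i=1-\frac im,\quad \xi_i=r_i\int_0^1f_i\,dN+\sqrt{1-r_i^2}\;\ep_i\quad(i\le m),\qquad \xi_i=\ep_i\quad(i>m).
\]
Take $X_0=(v,\xi_1,\dots,\xi_m)$, and let $\cR$ be spanned by $(\xi_i)_{i>m}$. Since $1-r_i^2\ge i/m$, formula \eqref{info} gives $\cI\le\frac12\log(m^m/m!)$. This vanishes for $m=1$ and never exceeds $m/2$, so $\cI\le y$.

Wiener's series
\[
w_t=vt+\sum_{i\ge1}\frac{\xi_i}{i\pi}f_i(t)
\]
defines a $\cg_0$-measurable Brownian motion with $w_1=v$. So $F=(\cf^w,w,1)$ is a filter. Since $B$ is independent of $\cg_0$, we have $\EE[\xi_i\la f_i,\alpha\ra]=\EE[\xi_i\int f_i\,dN]=r_i$ for $i\le m$. The other terms of the series are orthogonal to $\alpha$. By \eqref{minmax},
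\[
\cV^*\ge\Phi(F)=1+\frac1\pi\sum_{i=1}^m\Big(\frac1i-\frac1m\Big)\ge\frac1\pi\log(1+m)\ge\frac1\pi\log(1+y).\qedhere
\]
\end{proof}

\end{document}
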